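\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tod}{\xrightarrow{d}}
\newcommand{\topr}{\xrightarrow{p}}

\title{An elementary proof of asymptotic normality for the area between
prevalence-weighted Kaplan--Meier curves using the censoring times as a grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The survival curve of a population made up of cohorts can be estimated by
averaging the cohort Kaplan--Meier curves, with the sample prevalences as
weights. Heuser, Huynh and Chang showed that the area between two such curves
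is asymptotically normal, and gave a consistent estimator of its variance. We
give a short proof from first principles. Between consecutive censoring times,
a Kaplan--Meier curve is a head count multiplied by a weight that is already
known when the interval begins. This yields one identity and one variance
bound, which reduce the area to an average of independent terms. We use no
stochastic calculus, no weak convergence of processes and no prior result on
the Kaplan--Meier estimator. The proof also gives the variance when the cohort
curves differ between the populations, a case in which the pooled formula can
fail.
\end{abstract}

\section{Introduction}

A study of lifetimes usually ends before all of the lifetimes do. A patient
enrolled one year before the closing date, for example, can tell us about
survival through the first year and about nothing later. The product-limit
estimator of Kaplan and Meier~\cite{km} combines such censored records into one
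survival curve. When survival and follow-up both vary by cohort, it is natural
to compute a curve for each cohort and to average the curves according to the
cohorts' shares of the sample.

Estimators of this kind were studied by Malani~\cite{malani} and by Murray and
Tsiatis~\cite{mt96}. Tests based on the area between two survival curves were
developed by Pepe and Fleming~\cite{pf89,pf91}, and were adapted to
covariate-weighted curves in~\cite{mt01}. Heuser, Huynh and Chang~\cite{hhc},
motivated by the prioritization of disability claims, derived the limiting
distribution of the area between two prevalence-weighted curves. Their theorem
is our subject. Its proof in~\cite{hhc} first establishes a functional limit
theorem for fixed cohort proportions, uniformly in those proportions, and then
substitutes the random ones.

Existing theory offers a quicker route, which is to expand each Kaplan--Meier
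curve as an average of independent terms and apply the delta method. The work
then lies in the expansion. It can be obtained from empirical processes
(cf.~\cite{bc,ls}), from differentiability of the product integral
(cf.~\cite{gj}), from $U$-statistics (cf.~\cite{stute}), or from
counting-process martingales (cf.~\cite{gill80,gill83,akritas}).

Our argument is closest to the last of these. From Gill~\cite{gill80,gill83}
and Akritas~\cite{akritas} we take the plan of writing the error exactly as an
integral and replacing the random integrand by its limit. The first formula of
Lemma~\ref{lem:identity} is the identity of Aalen and Johansen~\cite{aj} and
Gill~\cite{gill80} in other notation. Two further ideas are also old. One is to
hold the censoring times fixed and condition from interval to interval, as in
Kaplan and Meier's variance calculation~\cite{km} (see also
Meier~\cite{meier}). The other is to view the estimator as a weighted head
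count, as in Efron's redistribution algorithm~\cite{efron} and in inverse
probability weighting (cf.~\cite{rr,sd,sb}).

Our contribution is to show that these two ideas can replace the
continuous-time theory in that plan. The weight in the head count does not
change at deaths, so once the censoring times are fixed it is updated only on
a finite, non-random grid. The identity becomes a telescoping sum, and the
error bound follows by adding the variances of finitely many uncorrelated
terms. The random prevalence needs no separate treatment, because it cancels
the cohort size in the identity.

\section{Statistical method}

Independent samples of sizes $n^{(1)}$ and $n^{(2)}$ are drawn from two
populations. Each consists of independent copies of a triple $(Z,T,U)$, made up
of a cohort label $Z\in\{1,\dots,d\}$, a lifetime $T>0$ and a censoring time
$U>0$. The two times are independent given $Z$. We observe $Z$, $T\wedge U$ and
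whether $T\le U$. In population $i$, let
\[
q^{(i)}_z=\Prob\{Z=z\},\qquad
S^{(i)}_{z,t}=\Prob\{T>t\mid Z=z\},\qquad
C^{(i)}_{z,t}=\Prob\{U>t\mid Z=z\}.
\]
Cohort $z$ is used up to a fixed horizon $\tau_z<\infty$. As in~\cite{hhc}, each
$S^{(i)}_z$ is continuous, and a positive fraction of each cohort is still at
risk at its horizon:
\begin{equation}\label{eq:positive}
q^{(i)}_z\,S^{(i)}_{z,\tau_z}\,C^{(i)}_{z,\tau_z-}>0\qquad\text{for all }i,z.
\end{equation}
The censoring distributions are otherwise arbitrary. Limits are taken as
$n^{(1)},n^{(2)}\to\infty$ with
$\hat p^{(i)}=n^{(i)}/(n^{(1)}+n^{(2)})\to p^{(i)}\in[0,1]$.

Let $\hat q^{(i)}_z$ be the fraction of sample $i$ in cohort $z$. Let
$\hat S^{(i)}_z$ and $\hat C^{(i)}_z$ be the product-limit estimators for death
and for censoring computed from those individuals. The weighted curve and the
test statistic are
\begin{align}
\hat\theta^{(i)}_t&=\sum_{z=1}^d\hat q^{(i)}_z\hat S^{(i)}_{z,t}\,\ind{t\le\tau_z},
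\label{eq:theta}\\
\hat\Theta&=\sqrt{\frac{n^{(1)}n^{(2)}}{n^{(1)}+n^{(2)}}}
\int_0^\infty\bigl(\hat\theta^{(1)}_t-\hat\theta^{(2)}_t\bigr)\,\dd t.
\label{eq:Theta}
\end{align}
Define $\theta^{(i)}$ and $\Theta$ by the same formulas without hats. The
statistic displayed in~\cite{hhc} stops every cohort at $\tau=\min_z\tau_z$,
while the variance formula and the proof there stop cohort $z$ at $\tau_z$. Our
notation covers both conventions. For the first, set every horizon equal to
$\tau$, so that $\theta^{(i)}$ is the marginal survival function on $[0,\tau]$.

For prevalences $q$ and families of curves $S$ and $C$, put
$\phi_{z,t}=\int_t^{\tau_z}S_{z,s}\,\dd s$ and
\begin{equation}\label{eq:V}
V(q,S,C)=\sum_{z=1}^d q_z\phi_{z,0}^2-\Bigl(\sum_{z=1}^d q_z\phi_{z,0}\Bigr)^2
-\sum_{z=1}^d q_z\int_0^{\tau_z}\Bigl(\frac{\phi_{z,t}}{S_{z,t}}\Bigr)^2
\frac{\dd S_{z,t}}{C_{z,t-}}.
\end{equation}

\begin{thm}\label{thm:main}
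\textup{(a)} We have $\hat\Theta-\Theta\tod N(0,\sigma^2)$, where
\begin{equation}\label{eq:general}
\sigma^2=\sum_{i=1}^2(1-p^{(i)})\,V\bigl(q^{(i)},S^{(i)},C^{(i)}\bigr).
\end{equation}
In particular, $\hat\Theta\tod N(0,\sigma^2)$ if $\theta^{(1)}=\theta^{(2)}$.
Substituting $\hat p^{(i)},\hat q^{(i)},\hat S^{(i)},\hat C^{(i)}$ in
Eq.~\ref{eq:general} gives a consistent estimator of $\sigma^2$.

\textup{(b)} When cohort $z$ has the same curve $S_z$ in both populations, for
every $z$, the variance is
\begin{equation}\label{eq:pooled}
\begin{split}
\sigma^2={}&\sum_{i=1}^2(1-p^{(i)})
\biggl(\sum_{z=1}^d q^{(i)}_z\phi_{z,0}^2
-\Bigl(\sum_{z=1}^d q^{(i)}_z\phi_{z,0}\Bigr)^2\biggr)\\
&-\sum_{z=1}^d\int_0^{\tau_z}W_{z,t}
\Bigl(\frac{\phi_{z,t}}{S_{z,t}}\Bigr)^2\dd S_{z,t},
\end{split}
\end{equation}
where
\[
W_{z,t}=\frac{p^{(1)}C^{(1)}_{z,t-}q^{(2)}_z+p^{(2)}C^{(2)}_{z,t-}q^{(1)}_z}
{C^{(1)}_{z,t-}C^{(2)}_{z,t-}}.
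\]
A consistent estimator $\hat\sigma^2$ is obtained by substituting in
Eq.~\ref{eq:pooled} the values $\hat p^{(i)},\hat q^{(i)},\hat C^{(i)}$ and the
product-limit estimator $\hat S_z$ of the pooled data of cohort $z$.
\end{thm}

The limit in (a), with the variance and estimator in (b), is Theorem~1
of~\cite{hhc}. That theorem is written with one pooled curve $S_z$ per cohort,
and its proof uses this curve for both populations. We have made that
condition explicit, and Section~\ref{s:num} shows that it cannot be dropped
from (b). The variance estimators may be defined arbitrarily when a denominator
vanishes, an event whose probability tends to zero. The proof of
Theorem~\ref{thm:main} is in Appendix~\ref{s:proof}.

\section{Numerical investigation}\label{s:num}

Two exact calculations explain the wording of Theorem~\ref{thm:main}. Neither
is needed for its proof. In both, $d=2$, the samples have equal size, and nobody
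is censored before the horizon. When $\tau_1=\tau_2=1$, integration by parts in
Eq.~\ref{eq:V} gives
$V=2\int_0^1t\,\theta_t\,\dd t-(\int_0^1\theta_t\,\dd t)^2$, where
$\theta=\sum_zq_zS_z$. For the curve $\theta_t=1-\lambda t$, which we say has
rate $\lambda$, this equals $v(\lambda)=\lambda/3-\lambda^2/4$.

\subsection{Evaluating the effect of pooling}

Take both horizons equal to $1$. Give population~1 the prevalences
$(\frac34,\frac14)$ and cohort rates $(\frac38,\frac78)$. Give population~2 the
prevalences $(\frac14,\frac34)$ and cohort rates $(\frac18,\frac58)$. Both
marginal curves have rate $\frac12$, so $\theta^{(1)}=\theta^{(2)}$ and the
limiting variance is $v(\frac12)=\frac5{48}$.

The pooled cohort curves have rates $(\frac5{16},\frac{11}{16})$. Averaging
these with the two prevalence vectors gives the rates $\frac{13}{32}$ and
$\frac{19}{32}$, so Eq.~\ref{eq:pooled} returns
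\[
\tfrac12v\bigl(\tfrac{13}{32}\bigr)+\tfrac12v\bigl(\tfrac{19}{32}\bigr)
=\tfrac5{48}-\tfrac9{4096}.
\]
Thus equality of the marginal curves alone does not justify the pooled
formula, and Eq.~\ref{eq:general} is the one to use.

\subsection{Evaluating the effect of the horizons}

Let all prevalences be $\frac12$ and all cohort curves be $1-t/4$, with
$(\tau_1,\tau_2)=(1,2)$. The statistic stopped at $\min_z\tau_z=1$ has limiting
variance $v(\frac14)=\frac{13}{192}$. With the horizons $(1,2)$, however,
$\phi_{1,0}=\frac78$ and $\phi_{2,0}=\frac32$. The first line of
Eq.~\ref{eq:pooled} is then $\frac{25}{256}>\frac{13}{192}$, and the second line
is positive. The statistic and its variance must therefore use the same
horizons.

\section{Discussion and Conclusion}

We have derived the limit law of $\hat\Theta$ and the consistency of its
variance estimator from one identity and one second-moment bound. The bound is
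used twice, first for consistency and then for the remainder. The only limit
theorems we import are the law of large numbers, the Glivenko--Cantelli theorem
and the central limit theorem, each for independent, identically distributed
real variables.

Compared with~\cite{hhc}, this removes the family of processes indexed by
cohort proportions. With it go the functional limit theorem, the Skorohod
representations, the inequalities of Lenglart and Doob, and Kolmogorov's
continuity criterion. Compared with the martingale expansion followed by the
delta method, it removes the theory on which the expansion rests. The
cumulative hazard, the compensator and the predictable variation are replaced
by two moments of an indicator (Lemma~\ref{lem:one}). The Duhamel equation is
replaced by a head count (Lemma~\ref{lem:identity}). Stochastic integration of
predictable processes is replaced by a finite sum (Lemma~\ref{lem:bound}).

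The method has limits. It uses the positivity condition of
Eq.~\ref{eq:positive}, which is part of the setting of~\cite{hhc}, to keep the
weights bounded. It does not recover the results
of~\cite{gill83,stute,akritas} for integrals extending to the end of the
support.

\appendix

\section{Proof of the main theorem}\label{s:proof}

We must show that $\hat\Theta-\Theta\tod N(0,\sigma^2)$ and that the two
estimators of $\sigma^2$ in Theorem~\ref{thm:main} are consistent.

\medskip\noindent\emph{Overview of the proof.}
Lemma~\ref{lem:identity} writes the error in one cohort as a sum over
individuals, whose terms are coupled only through a common weight.
Lemma~\ref{lem:bound} bounds such sums. The bound shows that the weight
converges (Lemma~\ref{lem:consistent}), and then that it may be replaced by its
limit, which makes the terms independent (Theorem~\ref{thm:one}).

\subsection{Preliminaries and Notation}

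Fix a population and a cohort, and drop the indices $i$ and $z$. The sample has
size $n$ and the cohort has $m=n\hat q$ members, over which $\sum_j$ runs. We
write $\int_a^b$ for $\int_{(a,b]}$, $f_-$ for $t\mapsto f_{t-}$, and
$\norm{\cdot}$ for the supremum norm on $(0,\tau]$.

Let $Y_t=\sum_j\ind{T_j\wedge U_j\ge t}$. If $D_s$ deaths and $R_s$ censorings
are observed at time $s$, then by definition, with $0/0=0$,
\[
\hat S_t=\prod_{s\le t}(1-D_s/Y_s),\qquad \hat C_t=\prod_{s\le t}(1-R_s/Y_s).
\]
Since $S$ is continuous, almost surely no death coincides with a censoring. So
while $Y_s>0$, the two factors at $s$ have product $Y_{s+}/Y_s$. Telescoping,
and then multiplying by $1-D_t/Y_t$, gives
\begin{equation}\label{eq:count}
m\hat S_{t-}\hat C_{t-}=Y_t,\qquad
m\hat S_t\hat C_{t-}=\sum_j\ind{T_j>t,\ U_j\ge t}.
\end{equation}
Fix $c>0$ smaller than all the products in Eq.~\ref{eq:positive}, and put
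\[
G=\{Y_\tau>cn\},\qquad w_t=1/\max(\hat C_{t-},c).
\]
By the law of large numbers, $\Prob(G)\to1$. On $G$ we have $m>cn$, and
Eq.~\ref{eq:count} shows that $w=1/\hat C_-$ on $(0,\tau]$.

For each member of the cohort define
\[
L_{j,t}=\frac{\ind{T_j>t}}{S_t},\qquad
\xi_j(g)=\int_0^\tau g_t\,\ind{U_j\ge t}\,\dd L_{j,t}.
\]
This is an ordinary Stieltjes integral, since $L_j$ has total variation at most
$2/c$ on $[0,\tau]$. Every integrand $g$ to which we apply $\xi_j$ is
left-continuous with right limits, and hence is a uniform limit of
left-continuous step functions.

\subsection{Conditioning on the censoring times}

Write $\E'$ for expectation given all the labels and all the $U_j$, observed or
not. Under this conditioning the $T_j$ are independent with survival function
$S$. Let
\[
0=u_0<u_1<\dots<u_K=\tau
\]
consist of the two endpoints and the $U_j$ between them. Under $\E'$ this grid
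is non-random. Let $\mathcal F_k$ record the labels, the $U_j$, and which
lifetimes have ended by time $u_k$ and when. Because $\hat C$ jumps only at
censoring times, \emph{the weight $w$ is constant on $(u_{k-1},u_k]$, and its
value there is determined by $\mathcal F_{k-1}$.}

\begin{lem}\label{lem:identity}
On $G$, for $t\le\tau$,
\[
m(\hat S_t-S_t)=S_t\sum_j\xi_j(w\mathbf 1_{(0,t]}),
\qquad\text{and}\qquad
\hat q\int_0^\tau(\hat S_t-S_t)\,\dd t=\frac1n\sum_j\xi_j(w\phi).
\]
\end{lem}

\begin{proof}
By Eq.~\ref{eq:count},
\[
m\hat S_t/S_t=\sum_jw_t\ind{U_j\ge t}\,L_{j,t}.
\]
The coefficients of the $L_{j,t}$ are constant on $(u_{k-1},u_k]$. Since
$\hat S/S$ and $L_j$ are right-continuous, the equation also holds at $u_{k-1}$
with these same constants. Adding the increments over successive grid intervals,
up to time $t$, gives $m\hat S_t/S_t-m=\sum_j\xi_j(w\mathbf 1_{(0,t]})$. This is
the first formula. Integrating it in $t$, applying Fubini's theorem and dividing
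by $n$ gives the second.
\end{proof}

\begin{lem}\label{lem:one}
If $g$ is non-random, then
\[
\E'\xi_j(g)=0,\qquad
\E'\xi_j(g)^2=\int_0^\tau g_t^2\,\ind{U_j\ge t}\,\dd(1/S_t).
\]
\end{lem}

\begin{proof}
For $s\le t$ we have $\E'L_{j,t}=1$ and $\E'L_{j,s}L_{j,t}=1/S_s$. So the
increments of $L_j$ over disjoint intervals are centered and uncorrelated, and
the increment over $(s,t]$ has variance $1/S_t-1/S_s$. This proves both formulas
for step functions, and they pass to uniform limits.
\end{proof}

\begin{lem}\label{lem:bound}
Let $H$ be a bounded random integrand whose restriction to each
$(u_{k-1},u_k]$ is determined by $\mathcal F_{k-1}$. Then
\[
\E\Bigl(\sum_j\xi_j(H)\Bigr)^2\le\frac n{c^2}\,\E\norm H^2.
\]
\end{lem}

\begin{proof}
Split the sum into the terms $\Delta_k=\sum_j\xi_j(H\mathbf 1_{(u_{k-1},u_k]})$,
and note that $\Delta_k$ is determined by $\mathcal F_k$. Given
$\mathcal F_{k-1}$, the integrand in $\Delta_k$ is a fixed function $g$, the dead
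contribute nothing, and the survivors have independent lifetimes distributed as
$T$ given $T>u_{k-1}$. Since $\xi_j(g)=0$ unless $T_j>u_{k-1}$, conditioning on
this event simply divides the two moments in Lemma~\ref{lem:one} by
$S_{u_{k-1}}>c$. Hence
\[
\E'[\Delta_k\mid\mathcal F_{k-1}]=0,\qquad
\E'[\Delta_k^2\mid\mathcal F_{k-1}]\le\frac nc\int_{u_{k-1}}^{u_k}H_t^2\,\dd(1/S_t).
\]
By the first relation the $\Delta_k$ are centered and uncorrelated under $\E'$.
Adding their variances and using $\int_0^\tau\dd(1/S_t)<1/c$, we get
$\E'(\sum_k\Delta_k)^2\le nc^{-2}\,\E'\norm H^2$. Now take expectations.
\end{proof}

\subsection{Convergence Theorems}

\begin{lem}\label{lem:consistent}
We have $\norm{\hat S-S}\topr0$ and $\norm{\hat C_--C_-}\topr0$. If the cohort
has the same curve $S$ in both populations, the first limit also holds for the
pooled estimator.
\end{lem}

\begin{proof}
Lemmas~\ref{lem:identity} and~\ref{lem:bound}, with $H=w\mathbf 1_{(0,t]}$, give
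$\E[\mathbf 1_G(\hat S_t-S_t)^2]\le c^{-6}/n$. So $\hat S_t\topr S_t$ for each
$t\le\tau$. The convergence is uniform because both functions are monotone and
$S$ is continuous. The Glivenko--Cantelli theorem gives
$\norm{Y/n-qSC_-}\topr0$, so $\hat C_-=(Y/n)/(\hat q\hat S_-)$ converges
uniformly in probability to $C_-$.

Lemmas~\ref{lem:identity}--\ref{lem:bound} do not use the distribution of the
censoring times. They therefore apply to the pooled cohort, with
$n=n^{(1)}+n^{(2)}$. Its event $G$ occurs whenever those of both samples do, so
the same argument proves the last assertion.
\end{proof}

We now sum over the cohorts of one population.

\begin{thm}\label{thm:one}
For each population,
$A=\sqrt n\int_0^\infty(\hat\theta_t-\theta_t)\,\dd t\tod N\bigl(0,V(q,S,C)\bigr)$.
\end{thm}

\begin{proof}
In each cohort take $H=(w-1/C_-)\phi$. Then $\norm H\le\tau/c$, and
$\norm H\topr0$ by Lemma~\ref{lem:consistent}, so $\E\norm H^2\to0$.
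Lemma~\ref{lem:bound} gives $\sum_j\xi_j(H)=o_p(\sqrt n)$. Since
$\hat q\phi_0=n^{-1}\sum_j\phi_0$, Lemma~\ref{lem:identity} becomes
\[
\hat q\int_0^\tau\hat S_t\,\dd t=\frac1n\sum_j\psi_j+o_p(n^{-1/2}),
\qquad\psi_j=\phi_0+\xi_j(\phi/C_-).
\]
Every individual lies in exactly one cohort, so adding over cohorts gives
\[
\int_0^\infty\hat\theta_t\,\dd t=\frac1n\sum_{j=1}^n\psi_j+o_p(n^{-1/2}),
\]
where $\psi_j$ is formed with the curves and horizon of cohort $Z_j$. Thus
$\psi_j$ is a fixed bounded function of $(Z_j,T_j,U_j)$, and
$\psi_1,\dots,\psi_n$ are independent and identically distributed. By
Lemma~\ref{lem:one}, given $Z_j=z$, the mean of $\psi_j$ is $\phi_{z,0}$ and its
variance is
\[
\int_0^{\tau_z}\Bigl(\frac{\phi_{z,t}}{C_{z,t-}}\Bigr)^2C_{z,t-}\,\dd(1/S_{z,t})
=-\int_0^{\tau_z}\Bigl(\frac{\phi_{z,t}}{S_{z,t}}\Bigr)^2\frac{\dd S_{z,t}}{C_{z,t-}}.
\]
Hence $\E\psi_j=\int_0^\infty\theta_t\,\dd t$, and the law of total variance
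gives $\operatorname{Var}\psi_j=V(q,S,C)$. The central limit theorem completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have
$\hat\Theta-\Theta=\sqrt{\hat p^{(2)}}\,A^{(1)}-\sqrt{\hat p^{(1)}}\,A^{(2)}$,
with $A^{(1)}$ and $A^{(2)}$ independent. So Theorem~\ref{thm:one} gives the
limit in (a). When the cohort curves are shared, Eq.~\ref{eq:general} is
Eq.~\ref{eq:pooled}, because $W_{z,t}=\sum_i(1-p^{(i)})q^{(i)}_z/C^{(i)}_{z,t-}$.

By the same algebra, both variance estimators have the form
$\sum_i(1-\hat p^{(i)})V(\hat q^{(i)},\hat S,\hat C^{(i)})$, with $\hat S$ the
separate curves in (a) and the pooled curves in (b). Fix a population and a
cohort, and write $\hat\phi_t=\int_t^\tau\hat S_s\,\dd s$. We have
$\hat q\topr q$, and Lemma~\ref{lem:consistent} gives, uniformly in probability,
\[
\hat\phi\to\phi,\qquad
\hat f=\frac{\hat\phi^2}{\hat S^2\hat C_-}\to f=\frac{\phi^2}{S^2C_-}.
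\]
It remains to show that $\int_0^\tau\hat f\,\dd\hat S\topr\int_0^\tau f\,\dd S$.
Since $\hat S$ and $S$ have total variation at most $1$, any left-continuous
step function $g$ satisfies
\[
\Bigl|\int_0^\tau\hat f\,\dd\hat S-\int_0^\tau f\,\dd S\Bigr|
\le\norm{\hat f-f}+2\norm{f-g}+\Bigl|\int_0^\tau g\,\dd(\hat S-S)\Bigr|.
\]
The middle term can be made arbitrarily small by the choice of $g$. For fixed
$g$, the other two tend to zero in probability.
\end{proof}

\end{document}
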